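# Recentrage dans les méthodes d'acceptation-rejet

Claude

*Autonomous unpublished manuscript*

Statistiques/*Statistics*

**Résumé** – Un recentrage des valeurs simulées autour de la moyenne des valeurs acceptées domine cette moyenne sous coût quadratique, pour toute fonction de carré intégrable, dès deux acceptations. L'estimateur rao-blackwellisé lui-même est inadmissible lorsque le nombre d'acceptations dépasse une constante absolue.

## Recentring accept-reject estimators: Rao–Blackwellisation is inadmissible in large samples

**Abstract** – *An accept-reject run with $n$ acceptances is used to estimate the mean of a square-integrable function under squared error loss. We show that recentring the recycled values at the accept-reject average gives a linear-time estimator which dominates that average for every $n\ge2$. We then prove that the fully Rao–Blackwellised estimator is inadmissible once $n$ exceeds an absolute constant, which we do not compute. One slightly biased correction improves on it for all targets, envelopes and integrands at once, and reaches the asymptotic variance of self-normalised importance sampling. Given the number of rejections, the conclusion is reversed. Among estimators that use only the acceptance ratios, the uniforms and the values of the integrand, Rao–Blackwellisation is then the uniformly best improvement on the average.*

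***Version française abrégée.*** — On estime $I=\int hf$, avec $h\in L^2(f)$, à partir de $n$ valeurs acceptées et de $t$ valeurs rejetées. La domination de la moyenne empirique $\delta^{AR}$ obtenue dans [2] suppose $I=0$. Nous montrons que l'on peut centrer $h$ en $\delta^{AR}$ plutôt qu'en $I$ : l'estimateur

$$\delta^{AR}+\frac1n\sum_{i=1}^{n+t}b(z_i)\{h(z_i)-\delta^{AR}\}$$

domine $\delta^{AR}$ pour tout $n\ge2$. Le résultat vaut conditionnellement à $t$ pour des poids analogues à ceux de [2], et sans conditionnement pour $b=f/Mg$.

La rao-blackwellisation revient, au premier ordre, à centrer $h$ en une constante en général différente de $I$. Lorsque $n$ dépasse une constante absolue, on peut corriger ce défaut sans augmenter le risque d'aucun problème. Aucune amélioration de ce type n'est possible conditionnellement à $t$ si l'estimateur n'utilise que les rapports $f/Mg$, les variables uniformes et les valeurs de $h$.

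**1. The Centring Constant.–** A *problem* consists of two densities $f,g$ with respect to some measure, a constant $M$ with $f\le Mg$, and a function $h$ with $\sigma^2=\mathrm{var}_f(h)<\infty$. The goal is to estimate $I=\mathbb E_f[h]$. Put $\rho=1/M$ and $\omega=f/Mg$. Proposals $z_i\sim g$ and uniforms $u_i$ are drawn until $u_i\le\omega_i=\omega(z_i)$ has occurred $n$ times.

The accepted values $x_1,\dots,x_n$ are i.i.d. from $f$ and independent of the rejected values $y_1,\dots,y_t$. The number $t$ is $\mathcal Neg(n,\rho)$ and, given $t$, the $y_j$ are i.i.d. from $r=(g-\rho f)/(1-\rho)$. We write

$$N=n+t,\qquad R(\delta)=\mathbb E[(\delta-I)^2],\qquad R_t(\delta)=\mathbb E[(\delta-I)^2\mid t].$$

Both risks equal $\sigma^2/n$ for $\delta^{AR}=n^{-1}\sum h(x_i)$.

Casella and Robert [2] condition each acceptance indicator on its own proposal and on $t$. They state that the resulting estimator $\delta^{IAR}$ dominates $\delta^{AR}$, given $t$, for every $h$. Their proof assumes $I=0$, and this is a real restriction. The weights of $\delta^{IAR}$ do not add up to one, so a nonzero constant $h$ is in general a counterexample. The method therefore has a hidden parameter: the constant which is subtracted from $h$ before recycling and added back afterwards. We ask whether this constant can be learnt from the run without losing the domination.

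Earlier answers are asymptotic. This is the case for the rescaled estimators of [4] and for the likelihood estimator of Tan [14] (see also [5]). Estimated centring constants are a familiar form of control variate ([7], [10], [11]), and their comparison with self-normalisation in [9] is asymptotic as well.

The finite-sample benchmark is the Rao–Blackwellisation of [3] (see also [12], [13]). We use its strongest version,

$$\delta^{RB}=\mathbb E[\delta^{AR}\mid\mathcal S],$$

where $\mathcal S$ is generated by $t$ and the unordered proposals. Given $\mathcal S$, the set $A$ of the $n$ accepted proposals has probability proportional to $\prod_{A}\omega_i\prod_{A^c}(1-\omega_i)$. Our main result, Theorem 4.1, provides an estimator that dominates $\delta^{RB}$ for all large $n$. We know of no earlier result of this kind.

Set

$$m=\mathbb E_f[\omega],\quad a=1-m,\quad v=\mathrm{var}_f(\omega),\quad \eta=\mathrm{cov}_f(\omega,h),\quad V=\mathbb E_f[\omega(h-I)^2],$$

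$$S[\varphi]=\frac1n\sum_{i=1}^N\omega_i\varphi(z_i),\qquad W=1-S[1].$$

Here $V$ is the asymptotic variance of the self-normalised estimator $S[h]/S[1]$.

**Lemma 1.1.** – *Let $T[\varphi]$ be the sum of $\omega\varphi$ over $l$ accepted values and over the rejected values of an independent run with $k$ acceptances. For bounded $\varphi$ close to $0$,*

$$\log\mathbb E\,e^{T[\varphi]}=l\log\mathbb E_f[e^{\omega\varphi}]-k\log\Big(1-\mathbb E_f\Big[(1-\omega)\frac{e^{\omega\varphi}-1}{\omega}\Big]\Big).$$

*Proof.* – Use the generating function of $\mathcal Neg(k,\rho)$ and the identity $(1-\rho)\,\omega r=\rho(1-\omega)f$. ∎

Consequently, each joint cumulant of $T[\varphi_1],\dots,T[\varphi_j]$ is a linear combination of products

$$\prod_B\mathbb E_f\Big[\omega^{e_B}\prod_{i\in B}\varphi_i\Big],\qquad e_B\in\{|B|-1,|B|\},\tag{1.1}$$

over the blocks $B$ of a partition of $\{1,\dots,j\}$. The coefficients are linear in $(l,k)$ and do not depend on the problem. In particular, $\mathbb ES[\varphi]=\mathbb E_f[\varphi]$ and

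$$n\,\mathrm{cov}(S[\varphi],S[\psi])=\mathbb E_f[\omega\varphi\psi]-\mathbb E_f[\omega\varphi]\mathbb E_f[\omega\psi]+\mathbb E_f[(1-\omega)\varphi]\mathbb E_f[(1-\omega)\psi].\tag{1.2}$$

Thus $n\,\mathrm{cov}(S[1],S[\varphi])=a\,\mathbb E_f[\varphi]$, and the estimator $\theta+S[h-\theta]$ has risk $\{V+a(\theta-I)^2\}/n$. The next lemma shows that Rao–Blackwellisation amounts, to first order, to choosing $\theta=I-\eta/a$ instead of $\theta=I$.

**Lemma 1.2.** – *If $a>0$, then $nR(\delta^{RB})\ge V+\eta^2/a$ for every $n$, and $nR(\delta^{RB})\to V+\eta^2/a$.*

*Proof.* – Take $I=0$. The variables $S[h]$ and $W$ are $\mathcal S$-measurable and uncorrelated, with variances $V/n$ and $a/n$. Their covariances with $\delta^{RB}$ equal those with $\delta^{AR}$, namely $V/n$ and $-\eta/n$. Projecting $\delta^{RB}$ on them gives the inequality.

For the limit, let

$$X[\varphi]=\frac1n\sum_i(1-\omega(x_i))\varphi(x_i),\qquad Y[\varphi]=\frac1n\sum_j\omega(y_j)\varphi(y_j),\qquad Z=\frac{X[1]Y[h]-X[h]Y[1]}{a}.$$

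Then $\mathbb E[Z\mid\mathcal S]=0$, because $P(i\in A,j\notin A\mid\mathcal S)(1-\omega_i)\omega_j$ is symmetric in $(i,j)$. The $X$'s are independent of the $Y$'s. Expanding the two products around their means therefore gives

$$\delta^{AR}+Z=S[h]-(\eta/a)W+O_{L^2}(1/n).$$

It remains to condition on $\mathcal S$. ∎

**2. Recentring the Recycled Values.–** For a weight function $b$, consider

$$\delta^{b}=\delta^{AR}+\frac1n\sum_{i=1}^Nb(z_i)\{h(z_i)-\delta^{AR}\}.$$

Its weights add up to one, although they need not be positive. We use two choices of $b$.

(i) $b=\omega$, which requires no normalising constant. The risk is $\mathcal R=R$, and we put $\chi=1$.

(ii) $b=nf/(nf+tr)$ with $t\ge1$. These are the weights of [2], with the last acceptance treated like the others. The risk is $\mathcal R=R_t$, and we put $\chi=-n/t$.

**Proposition 2.1.** – *Let $n\ge2$, and write $c=1-b$, $\bar c=\mathbb E_f[c]$, $v_c=\mathrm{var}_f(c)$, $\tilde h=h-I$ and $\kappa=\mathbb E_f[c\tilde h]$. In both cases, $\delta^b$ has bias $\kappa/n$ and*

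$$\begin{aligned}\sigma^2-n\mathcal R(\delta^b)={}&\Big(1-\frac2n\Big)\mathbb E_f[c\tilde h^2]+\frac{\mathbb E_f[c^2\tilde h^2]+(\bar c-\chi\bar c^2)\sigma^2}{n}\\&+\frac{(n-1)\mathbb E_f[(c-\bar c)^2\tilde h^2]+v_c\sigma^2}{n^2}+\Big(\frac{n^2-4n+2}{n^2}-\chi\Big)\kappa^2.\end{aligned}\tag{2.1}$$

*This quantity is at least $(n-1)(n-2)\,\mathbb E_f[c\tilde h^2]/n^2$. Hence $\mathcal R(\delta^b)\le\mathcal R(\delta^{AR})$ for every problem. In case (i), $nR(\delta^\omega)\to V$.*

*Proof.* – Since $\delta^b$ is translation equivariant, we may take $I=0$. Write $e=\delta^{AR}$ and $Y[\varphi]=n^{-1}\sum_jb(y_j)\varphi(y_j)$. The law of the rejected values gives, in both cases,

$$\mathbb EY[\varphi]=\mathbb E_f[c\varphi],\qquad n\,\mathrm{var}\,Y[\varphi]=\mathbb E_f[bc\varphi^2]+\chi\,\mathbb E_f[c\varphi]^2 .$$

Let $\hat\kappa$ be the unbiased sample covariance of $c$ and $h$ over the $x_i$. Then

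$$\delta^b=e-\frac{n-1}{n}\hat\kappa+Y[h-e],\qquad \mathbb E[\delta^b\mid x]=(1-\bar c)e-\frac{n-1}n\hat\kappa+\kappa,$$

so the bias is $\kappa/n$. The standard formulas

$$n\,\mathrm{cov}(e,\hat\kappa)=\mathbb E_f[(c-\bar c)h^2],\qquad n\,\mathrm{var}(\hat\kappa)=\mathbb E_f[(c-\bar c)^2h^2]-\frac{(n-2)\kappa^2-v_c\sigma^2}{n-1}$$

yield

$$n\,\mathrm{var}\,\mathbb E[\delta^b\mid x]=\mathbb E_f\Big[\Big(b+\frac{c-\bar c}n\Big)^2h^2\Big]+\frac{n-1}{n^2}\{v_c\sigma^2-(n-2)\kappa^2\}.$$

Moreover,

$$n\,\mathbb E\,\mathrm{var}(\delta^b\mid x)=\mathbb E_f[bch^2]+\frac{(\bar c-\bar c^2-v_c)\sigma^2}{n}+\chi\Big(\kappa^2+\frac{\bar c^2\sigma^2}n\Big).$$

Adding these two expressions and $\kappa^2/n$ gives (2.1).

Now $v_c\le\bar c(1-\bar c)$ and $\chi\le1$. By the Cauchy–Schwarz inequality, each of

$$\mathbb E_f[c^2h^2],\quad(\bar c-\chi\bar c^2)\sigma^2,\quad\mathbb E_f[(c-\bar c)^2h^2],\quad v_c\sigma^2$$

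is at least $\kappa^2$. Their coefficients in (2.1) add up to $3/n$. So (2.1) is at least $(1-2/n)\mathbb E_f[ch^2]-(n-2)\kappa^2/n^2$, and we conclude with $\kappa^2\le\mathbb E_f[ch^2]$. The limit in case (i) is read from (2.1). ∎

Dividing by the sum of the weights does not give the same guarantee, for any $n\ge2$. Let $\omega=1$ and $h=\pm1$, symmetrically, on a set of $g$-mass $1-\varepsilon$. Let $\omega=w$ and $h=0$ elsewhere. Counting the runs with one exceptional proposal shows that the risk of $S[h]/S[1]$ exceeds that of $\delta^{AR}$ by

$$n\varepsilon\Big\{w(n-1)\big[(n-1+w)^{-2}-n^{-2}\big]+(1-w)n\big[(n+w)^{-2}-n^{-2}\big]\Big\}+O(\varepsilon^2).$$

The expression in braces is equivalent to $w/\{n^2(n-1)\}>0$ as $w\to0$.

**3. Conditioning on the Number of Rejections.–** The weights in case (ii) use $\rho$. Without this information, a guarantee conditional on $t$ leaves nothing to gain over Rao–Blackwellisation. The proof combines the information inequality method of Hodges and Lehmann [8] with the completeness of the order statistic [6].

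**Proposition 3.1.** – *Fix $n,t\ge1$. Let $\delta$ be a measurable function of $(\omega_i,u_i,h(z_i))_{i\le N}$, the same for all problems. If $R_t(\delta)\le\sigma^2/n$ for every problem with $\rho<1$, then $\delta$ is unbiased given $t$, and*

$$R_t(\delta)=R_t(\delta^{RB})+\mathbb E[(\delta-\delta^{RB})^2\mid t].$$

*In particular, $\delta^{RB}$ is admissible for $R_t$ among such functions.*

*Proof.* – All expectations are conditional on $t$. Fix a problem and a real number $s$. Add to the space a point $*$ with $h(*)=I+s$, and for $0\le p<1$ put

$$f_p=(1-p)f+p\,\mathbb I_*,\qquad g_p=\frac{(1-p)g+p\rho\,\mathbb I_*}{1-p+p\rho},\qquad M_p=M(1-p+p\rho).$$

Then $\omega(*)=1$, the other ratios are unchanged, and so is $r$. The integral is now $I+ps$, and the variance is $(1-p)(\sigma^2+ps^2)$.

The law of the run depends on $p$ only through the number $K\sim\mathcal B(n,p)$ of accepted copies of $*$. The bias $\beta(p)$ of $\delta$ is therefore a polynomial, and $\mathrm{cov}(\delta,K)=p(1-p)(s+\beta'(p))$. The Cauchy–Schwarz inequality and the assumption give

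$$n\beta(p)^2+p(1-p)(s+\beta'(p))^2\le(1-p)(\sigma^2+ps^2).$$

Hence $\beta(1)=0$ and $|s+\beta'(p)|\le(s^2+\sigma^2/p)^{1/2}$. For $s>0$, it follows that

$$\beta(0)\ge-\int_0^1\big\{(s^2+\sigma^2/p)^{1/2}-s\big\}\,dp.$$

The left side is the bias in the original problem and does not depend on $s$. The right side tends to $0$ as $s\to\infty$, since the integrand is at most $\sigma/\sqrt p$. Thus $\beta(0)\ge0$. Letting $s\to-\infty$ gives the reverse inequality.

Now multiply both $f$ and $g$ by a positive step function $q$ of $(\omega,h)$, and renormalise. With the corresponding $M$, this leaves $\omega$ unchanged. Unbiasedness in the new problem reads

$$\mathbb E\Big[(\delta-\delta^{AR})\prod_iq(z_i)\Big]=0.$$

The left side is a polynomial in the values of $q$, so its coefficients vanish. Hence $\delta-\delta^{AR}$ has mean zero given the cell counts of any finite partition, and therefore given the unordered pairs $(\omega_i,h(z_i))$. Since $\delta^{RB}$ is a function of these pairs, it is the conditional mean of $\delta$ given them. The identity follows. ∎

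**4. Improving on the Rao–Blackwellised Estimator.–** The situation changes for the unconditional risk. Fix an integer $d\ge1$, and define

$$\lambda(x)=1+x+\dots+x^{d-1},\qquad\gamma(x)=(1-x)\{\lambda(x)+x\lambda'(x)\}-x/2,$$

$$F=\lambda(S[\omega])\,W+\gamma(S[\omega])/n .$$

For $n\ge2$, let

$$\tau(w)=-\frac{n\,w\,\mathbb E_w[(N-1)F]}{2(n-w)},\tag{4.1}$$

where $\mathbb E_w$ refers to a run in which $\omega\equiv w$. The numerator is a polynomial in $w$, obtained from negative binomial moments. For instance, when $d=1$,

$$F=W+\frac{1-\frac32S[\omega]}{n},\qquad\tau(w)=\frac{w(n+5-6w)}{4(n-w)}.$$

With $h_i=h(z_i)$, our estimator is $\delta_d=\delta^{RB}+U$, where

$$U=\frac1{n^2}\sum_{i<j\le N}\omega_i\omega_j(\omega_i-\omega_j)(h_i-h_j)\Big\{F+\frac{\tau(\omega_i)+\tau(\omega_j)}n\Big\}.\tag{4.2}$$

This correction does not use $\rho$, and (4.9) below computes it in $O(N)$ operations.

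The leading term of $U$ is $\lambda(m)\eta W$. As $\lambda(m)$ approximates $1/a$, it moves the centring constant from $I-\eta/a$ towards $I$. When $\eta=0$, however, estimating this term only adds noise. The functions $\gamma$ and $\tau$ produce a bias of order $1/n$ which more than pays for that noise. To measure the gain, put

$$\Delta_1=\mathbb E_f[\omega(\omega-m)^2(h-I)^2],\qquad\Delta_2=vV,\qquad\Theta=\frac{\eta^2}n+\frac{\Delta_1+\Delta_2}{n^2}.$$

Note that $\Theta>0$ unless $\omega$ or $h$ is $f$-almost surely constant.

**Theorem 4.1.** – *There are constants $n_d$ and $C_d$, depending only on $d$, such that for every $n\ge n_d$ and every problem,*

$$R(\delta_d)\le R(\delta^{RB})-\Theta/3,$$

$$\Big|\,n\{R(\delta^{RB})-R(\delta_d)\}-(1+m+\dots+m^{2d-1})\,\eta^2\Big|\le C_d\,\sigma^2/\sqrt n .$$

*In particular, $\delta^{RB}$ is inadmissible for every $n\ge n_1$.*

*Proof.* – Adding a constant to $h$ does not change $U$, so we take $I=0$. If $v=0$, then $U=0$ and $\Theta=0$, so we assume $v>0$. We also take $h$ bounded. The general case follows by truncation, because $U$ is linear in $h$ and Step 4 gives $\mathbb EU^2=O(\sigma^2)$.

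*All constants below depend only on $d$.* We write $\lambda$ for $\lambda(m)$, and

$$m_k=\mathbb E_f[\omega^k],\quad\xi=\omega-m,\quad\zeta=\mathbb E_f[\omega\xi h],\quad\Lambda^2=\eta^2+\Delta_1+\Delta_2 .$$

Since $\eta^2\le n\Theta$ and $\Lambda^2\le n^2\Theta$,

$$|\eta|\Lambda/n^2+\Lambda^2/n^3=O(\Theta/\sqrt n).\tag{4.3}$$

The correction $U$ is $\mathcal S$-measurable and the $x_i$ are exchangeable. Therefore

$$R(\delta_d)-R(\delta^{RB})=2\,\mathbb E[\delta^{AR}U]+\mathbb EU^2=2\,\mathbb E[h(x_1)U]+\mathbb EU^2,\tag{4.4}$$

and the Rao–Blackwell weights play no further role.

*Step 1: moment bounds.* Call a function $p$ of $\omega$ *smooth* if $p$ and its first two derivatives are $O(1)$ on $[0,1]$. Such a function can be written $p(0)+\omega\{q+O(|\xi|)\}$ with a constant $q=O(1)$. Hence

$$\mathbb E_f[ph]=O(\Lambda).\tag{4.5}$$

Let $G[\varphi]=\sqrt n\,(S[\varphi]-\mathbb E_f\varphi)$. Let $p,\tilde p$ be smooth, and let $\Pi$ be a product of a bounded number of factors $G[p_j]$ with $p_j$ smooth. We claim that

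$$\|G[\xi ph]\,\Pi\|_2+\sqrt v\,\|G[ph]\,\Pi\|_2+\|G[ph]\,G[\xi\tilde p]\,\Pi\|_2=O(\Lambda).\tag{4.6}$$

A cumulant of order $j\ge2$ of the $G$'s is $n^{1-j/2}$ times a bounded combination of products (1.1). So each squared norm is a bounded combination of such products. Every block with more than one element carries a factor $\omega$.

Consider a block containing $k\le2$ copies of $h$ and $i\le2$ copies of $\xi$. Its contribution is

$$O\big(\Lambda^kv^{(i-k)/2}\big).$$

For a singleton containing $h$, this follows from (4.5). In the other cases it follows from the Cauchy–Schwarz inequality and the relations $\mathbb E_f[\xi^2]=v$, $\mathbb E_f[\omega h^2]=\Delta_2/v$ and $\mathbb E_f[\omega\xi^2h^2]=\Delta_1$. Multiplying over the blocks proves (4.6).

*Step 2: the pairs containing $x_1$.* Split the sum (4.2) according to whether the pair contains $x_1$ or not. This gives $\mathbb E[h(x_1)U]=Q_1+Q_2$.

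Suppose the pair contains $x_1$. If the other member is accepted, the remaining points form a sample as in Lemma 1.1 with $(l,k)=(n-2,n)$. If it is rejected, they form such a sample with $(l,k)=(n-1,n+1)$, because size-biasing $\mathcal Neg(n,\rho)$ and removing one point gives $\mathcal Neg(n+1,\rho)$. Let $F_0(w,w')$ and $F_1(w,w')$ be the means of $F$ in these two cases, when the pair has ratios $w,w'$.

Since $\mathbb E[t]\,\omega r=n(1-\omega)f$, we obtain

$$n^2Q_1=\mathbb E\big[\omega(\omega-\omega')\,h(h-h')\,B(\omega,\omega')\big],$$

where $(\omega,h)$ and $(\omega',h')$ are independent copies under $f$, and

$$B=H+(1-w'/n)\{\tau(w)+\tau(w')\},\qquad H=(n-1)w'F_0+n(1-w')F_1 .$$

By Lemma 1.1, $F_0$ and $F_1$ are polynomials in $w$, $w'$, $1/n$ and finitely many $m_k$, with coefficients depending only on $d$. In case $j\in\{0,1\}$, the mean of $nW$ is $2m-w-w'-j$. By (1.2), the leading term of $n\,\mathrm{cov}(W,S[\omega])$ is $-am$. Thus

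$$nF_j=\lambda\,(2m-w-w'-j)-am\lambda'(m)+\gamma(m)+O(1/n).$$

The definition of $\gamma$ now gives

$$H=-\lambda\,(w-m)-m/2+H_1/n,$$

where $H_1$ is a polynomial of the same kind.

When $\omega\equiv w$, we have $H(w,w)=w\,\mathbb E_w[(N-1)F]$. So (4.1) has two consequences. First, $\tau(w)=w/4+\tau_1(w)/n$ with $\tau_1$ smooth. Second, $B(w,w)=0$ *exactly* when $\omega\equiv w$. By the first,

$$B(\omega,\omega')=-(\lambda-\tfrac14)\xi+\tfrac14\xi'+B_1/n,$$

where $B_1$ is a bounded sum of products of a smooth function of $\omega$ and a smooth function of $\omega'$. Also, $B_1$ is uniformly Lipschitz in $(w,w',m_1,m_2,\dots)$. By the second consequence, it vanishes at $(m,m,m,m^2,\dots)$. As $m_k-m^k=O(v)$, we get

$$B_1=O(|\xi|+|\xi'|+v).$$

The part of $n^2Q_1$ involving $h^2$ is therefore

$$-(\lambda-\tfrac14)\Delta_1-\tfrac14\Delta_2+O(\Lambda^2/n).$$

Since $\mathbb E_f[h]=0$, and by (4.5), the part involving $hh'$ is

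$$-\lambda\zeta\eta+\tfrac14\eta\,\mathbb E_f[\xi^2h]+O(\Lambda^2/n)=O(|\eta|\Lambda+\Lambda^2/n).$$

With (4.3), this yields

$$Q_1=-\big\{(\lambda-\tfrac14)\Delta_1+\tfrac14\Delta_2\big\}/n^2+O(\Theta/\sqrt n).\tag{4.7}$$

*Step 3: the other pairs.* Let $\Phi=S[1]S[\xi h]-S[\xi]S[h]$, and let a superscript $-$ indicate that $x_1$ is left out of the sums. The terms in $\tau$ are independent of $x_1$ and contribute nothing, so $Q_2=\mathbb E[h(x_1)F\Phi^-]$.

Expand $F$ in $\omega(x_1)/n$ and $\omega(x_1)^2/n$, and integrate over $x_1$. The mean of $h(x_1)F$, given the other points, is

$$-\frac{\eta}n\lambda(S^-[\omega])+\frac{\mathbb E_f[\omega^2h]}n\lambda'(S^-[\omega])W^-+\frac1{n^2}\sum_k\mathbb E_f[\omega^kh]\,P_k(S^-[1],S^-[\omega]),$$

where the $P_k$ are finitely many polynomials with bounded coefficients.

For such a polynomial $P$, Lemma 1.1 shows that $\mathbb E[\Phi^-P]$ is a linear combination of the $\mathbb E_f[\omega^kh]$, with coefficients polynomial in $1/n$ and the $m_k$. By (4.5), it equals $\eta P(1,m)+O(\Lambda/n)$.

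For $P=\lambda'(S^-[\omega])W^-$, we need one more order. The constant term vanishes. The coefficient of $1/n$ is given by a second-order Taylor expansion at the limiting means, where $\Phi$ equals $\eta$ and $P$ equals $0$. It consists of bounded multiples of $\eta$ and of

$$-\lambda'(m)\,n\,\mathrm{cov}\big(S[1],\,S[\xi h]+\eta S[1]\big)=-2a\lambda'(m)\,\eta .$$

So $\mathbb E[\Phi^-P]=O(|\eta|/n+\Lambda/n^2)$ for this $P$. Altogether, by (4.3),

$$Q_2=-\lambda\eta^2/n+O(\Theta/\sqrt n).\tag{4.8}$$

*Step 4: the square.* Expanding (4.2), we have

$$U=F\Phi+\Psi/n,\qquad\Psi=S[1]S[\xi\tau h]+S[\tau]S[\xi h]-S[\xi]S[\tau h]-S[\xi\tau]S[h].\tag{4.9}$$

(Here $\Phi$ and $\Psi$ are unchanged if $\xi$ is replaced by $\omega$, so $m$ is not needed to compute them.) Moreover,

$$\Phi=\Big(1+\frac{G[1]}{\sqrt n}\Big)\Big(\eta+\frac{G[\xi h]}{\sqrt n}\Big)-\frac{G[\xi]G[h]}n,\qquad F=-\frac{\lambda G[1]}{\sqrt n}+\frac{\tilde F}n,$$

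where $\tilde F$ is a polynomial in $G[1]$ and $G[\omega]$ with bounded coefficients. By (4.5), (4.6) and $\mathbb E_f[\xi\tau]=O(\sqrt v)$,

$$\Psi=\zeta/4+O_{L^2}(|\eta|+\Lambda/\sqrt n).$$

Using (4.6) again,

$$U=-\frac{\lambda\eta\,G[1]}{\sqrt n}+\frac{\zeta/4-\lambda G[1]G[\xi h]}n+O_{L^2}\big(\sqrt{\Theta/n}\big).$$

The two displayed terms have norm $O(\sqrt\Theta)$, so the remainder changes $\mathbb EU^2$ by $O(\Theta/\sqrt n)$.

By (1.2),

$$\mathbb EG[1]^2=a,\qquad\mathbb E\,G[1]G[\xi h]=a\eta,\qquad\mathbb EG[\xi h]^2=\Delta_1+\eta^2-2\eta\zeta .$$

The cumulant bounds of Step 1 then give

$$\mathbb E\,G[1]^2G[\xi h]=O(\Lambda/\sqrt n),\qquad\mathbb E\,G[1]^2G[\xi h]^2=a\Delta_1+O(|\eta|\Lambda+\Lambda^2/n).$$

Hence

$$\mathbb EU^2=\frac{a\lambda^2\eta^2}n+\frac{a\lambda^2\Delta_1+\zeta^2/16}{n^2}+O(\Theta/\sqrt n).\tag{4.10}$$

*Step 5: conclusion.* Since $a\lambda=1-m^d$, the number $L=2\lambda-a\lambda^2$ equals $1+m+\dots+m^{2d-1}$, and $L\ge1$. Inserting (4.7), (4.8) and (4.10) into (4.4) gives

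$$R(\delta^{RB})-R(\delta_d)=\frac{L\eta^2}n+\frac{(L-\frac12)\Delta_1+\frac12\Delta_2-\zeta^2/16}{n^2}+O(\Theta/\sqrt n).$$

Now $\zeta^2\le v\,\mathbb E_f[\omega^2h^2]\le\Delta_2$. The right side is therefore at least $\{7/16-O(n^{-1/2})\}\Theta$, which proves the first assertion. The second follows from $\Lambda^2\le3\sigma^2$. ∎

**Corollary 4.2.** – *There is a sequence $d(n)$, independent of the problem, such that $\delta_{d(n)}$ dominates $\delta^{RB}$ for every $n\ge n_1$, and $nR(\delta_{d(n)})\to V$ for every problem.*

*Proof.* – Let $d(n)$ be the largest $d\le n$ with $n_d\le n$ and $C_d\le n^{1/4}$, or $1$ if there is none. Then $d(n)\to\infty$. If $a>0$, the gain in Theorem 4.1 tends to $\eta^2/a$, and Lemma 1.2 applies. If $a=0$, then $\delta_d=\delta^{AR}$ and $V=\sigma^2$. ∎

Thus $\delta^{RB}$ is admissible for each $t$, in the sense of Proposition 3.1, and yet inadmissible overall for large $n$. This recalls the ancillarity paradox of Brown [1], although $t$ is not ancillary here. Our proof gives no numerical value for $n_1$, and the admissibility of $\delta^{RB}$ for small $n$ remains open. We also make no claim that $V$ is optimal when $\rho$ is known, since estimators such as that of [14] can then do better asymptotically.

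**5. Size of the Gain.–** Formula (2.1) and Lemma 1.2 allow a comparison without simulation.

**Example 5.1.** – As in [2], let $f$ be the Student $\mathcal T_3$ density, $g$ the Cauchy density and $M=3\sqrt3/4$. Then $1-\omega=s^2$, where $s=(x^2-1)/(x^2+3)$. The substitution $x=\sqrt3\tan\theta$ gives $\mathbb E_f[1/(1-s)]=3/2$ and

$$3^k\,\mathbb E_f[s^k]=1,\,0,\,1,\,1,\,3,\,6,\,15,\,36,\,91\qquad(k=0,\dots,8).$$

Consider $h_1(x)=x$, $h_2(x)=1/(3+x^2)$ and $h_3=\omega$. (The function $x^2$ used in [2] has infinite variance under $f$, and is outside our assumptions.) By (2.1), the ratios $R(\delta^\omega)/R(\delta^{AR})$ are, respectively,

$$\frac{12+7/n+8/n^2}{27},\qquad\frac{54+25/n+6/n^2}{81},\qquad\frac{72+70/n+34/n^2}{162}.$$

| | $n=2$ | $n=10$ | $n=25$ | $n=75$ | $n=\infty$ | $\delta^{RB}$ |
|---|---|---|---|---|---|---|
| $h_1$ | .648 | .473 | .455 | .448 | .444 | .444 |
| $h_2$ | .840 | .698 | .679 | .671 | .667 | .778 |
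| $h_3$ | .713 | .490 | .462 | .450 | .444 | .667 |

**Table 5.1.** – Risk of $\delta^\omega$ relative to $\delta^{AR}$. The last column gives the limiting relative risk of $\delta^{RB}$, which is also a lower bound for every $n$.

The linear-time estimator $\delta^\omega$ therefore has smaller risk than $\delta^{RB}$ for $h_2$ when $n\ge4$, and for $h_3$ when $n\ge3$. In the limit, the reductions are one seventh and one third. For $h_1$, we have $\eta=0$ and the two limits agree. The estimator of Corollary 4.2 achieves the same limiting reductions and, for $n\ge n_1$, is never worse than $\delta^{RB}$ on any problem.

**Références bibliographiques**

[1] L.D. Brown, An ancillarity paradox which appears in multiple linear regression, *Annals of Statistics*, 18, 1990, p. 471–493.

[2] G. Casella et C.P. Robert, Recyclage dans les méthodes d'acceptation-rejet, Technical Report BU-1281-M, Cornell University, 1995.

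[3] G. Casella et C.P. Robert, Rao-Blackwellisation of sampling schemes, *Biometrika*, 83, 1996, p. 81–94.

[4] G. Casella et C.P. Robert, Post-processing accept-reject samples: recycling and rescaling, *Journal of Computational and Graphical Statistics*, 7, 1998, p. 139–157.

[5] Y. Chen, Another look at rejection sampling through importance sampling, *Statistics and Probability Letters*, 72, 2005, p. 277–283.

[6] P.R. Halmos, The theory of unbiased estimation, *Annals of Mathematical Statistics*, 17, 1946, p. 34–43.

[7] T. Hesterberg, Weighted average importance sampling and defensive mixture distributions, *Technometrics*, 37, 1995, p. 185–194.

[8] J.L. Hodges et E.L. Lehmann, Some applications of the Cramér–Rao inequality, *Proceedings of the Second Berkeley Symposium*, 1951, p. 13–22.

[9] O. Jeunen et S. Gupta, Additive control variates dominate self-normalisation in off-policy evaluation, arXiv:2602.14914, 2026.

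[10] S. Khan et J. Ugander, Adaptive normalization for IPW estimation, arXiv:2106.07695, 2021.

[11] A. Owen et Y. Zhou, Safe and effective importance sampling, *Journal of the American Statistical Association*, 95, 2000, p. 135–143.

[12] F. Perron, Beyond accept-reject sampling, *Biometrika*, 86, 1999, p. 803–813.

[13] C.P. Robert et G.O. Roberts, Rao-Blackwellization in the MCMC era, arXiv:2101.01011, 2021.

[14] Z. Tan, Monte Carlo integration with acceptance-rejection, *Journal of Computational and Graphical Statistics*, 15, 2006, p. 735–752.
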